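\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\E{\mathbb E}
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\Z{\mathbb Z}
\def\N{\mathbb N}
\def\pen{\mathrm{pen}}

\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\title{Fast rates in learning with dependent observations\\ and long windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the prediction of a bounded $\phi$-mixing time series by sparse combinations of $p$ functions of its last $q$ values. Alquier and Wintenberger proved an oracle inequality whose remainder, for $s$ active functions and $n$ observations, is of order $q^2s\log(pn)/n$; the factor $q^2$ was later reduced to $q$. We show that the length $q$ of the window need not appear at all. What matters is the number $d$ of lags that a single function uses, wherever these lags are located. Under the same mixing assumption, and without any model or condition on the correlations between the functions, we prove an oracle inequality with leading constant one and a remainder of order $1/n$, up to a logarithm, uniformly in $q\le n/2$. For functions of Markov chains with mixing time $\tau$, the remainder at confidence $1-\varepsilon$ is at most of order $\tau ds\log(pn/\varepsilon)/n$. A lower bound shows that, for long windows, $\tau ds$ must multiply both $\log(p/s)$ and $\log(1/\varepsilon)$. For linear autoregressive predictors we recover the rate $s\log(eq/s)/n$ of independent observations.
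\end{abstract}

\section{Intro}

A forecaster who does not know how far back the useful information lies will take a long window of past values, build many simple predictors on it, and let the data select a few of them. The statistical learning approach to time series \citep{modha,meir} evaluates such a procedure through an oracle inequality, which compares its risk with the risk of the best combination.

A fast rate for this problem was obtained by \citet{AW}. They consider a bounded series whose uniform mixing coefficients satisfy $\Phi=1+\sum_{r\ge1}\sqrt{\phi_r}<\infty$, and $p$ predictors based on a window of length $q$. Their Gibbs estimator competes with the $s$-sparse combinations up to a remainder of order
\begin{equation}\label{old}
q^2\,\Phi^2\,\frac{s\log(pn)+\log(1/\varepsilon)}{n},
\end{equation}
with a constant larger than one in front of the approximation error. This bound does not tend to zero when $q\ge\sqrt n$, even for linear autoregressive predictors and a series with very short memory. Later results fall into two groups.
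\begin{itemize}
\item When no model is assumed, the sequence of windows is treated as a mixing process. Its mixing time is at least of order $q$. The closest result is that of \citet{ALW} (Theorem 8 in the arXiv version), where the remainder is linear in $q$ and the approximation error is multiplied by $4$. The general bounds of \citet{AD}, \citet{WLT} and \citet{AK}, when applied to windows, also depend on $q$ through their mixing parameters. \citet{ZTPM} move the mixing time to higher order terms, under an equivalence of norms on the class and after a burn-in period; their leading term contains the largest normalized long-run variance over the class.
\item When the series follows the model, much more is known. \citet{BM} treat sparse Gaussian vector autoregressions, and \citet{ZT} treat regression with martingale noise. \citet{YEF} show that the order of a linear autoregression with independent innovations does not reduce the effective sample size, and they allow this order to be misspecified.
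\end{itemize}

In this paper we remove the factor $q$ without assuming a model. Suppose that each basic predictor uses at most $d$ of the $q$ lags. The lags may differ from one predictor to another, so that the family as a whole may use the entire window. Linear and additive predictors have $d=1$, and every family has $d\le q$. Theorem~\ref{main} gives an oracle inequality with leading constant one. Under the assumption $\Phi<\infty$, it replaces $q^2\Phi^2$ in \eqref{old} by $q+\Phi$ for every family, and it also gives the remainder $\Phi(ds)^{3/2}\log(pn/\varepsilon)/n$, which is free of $q$. For functions of uniformly ergodic Markov chains, the remainder is linear in $ds$ and Theorem~\ref{lower} gives a matching lower bound. For linear autoregressive predictors, Theorem~\ref{ar} gives a remainder linear in $s$ under the sole assumption $\Phi<\infty$.

A better Bernstein inequality for each fixed combination would not be enough for Theorem~\ref{main}. Let $(\xi_t)$ be independent signs and $h_t=s^{-1}\sum_{j=1}^s\xi_{t-j}$. Then $h_t$ has variance $1/s$, whereas its average over $n$ dates has variance close to $1/n$. A factor $s$ is thus lost for one combination, and a union bound over the combinations leads to $s^2\log(p)/n$. We proceed in the opposite order. We first split a combination into martingale increments attached to blocks of lags, in such a way that each increment depends only on the few coefficients whose predictors use a lag near the block. We then take a separate union bound for each block.

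Several tools are borrowed. The estimator is the $Q$-aggregate of \citet{DRZ} and \citet{LR}, and we control it with an offset process as in \citet{LRS}. Martingale decompositions of stationary sums go back to \citet{gordin}, and averaging over residue classes to \citet{hoeffding}. Counting the variables that a function reads, rather than their span, is the idea behind the inequality of \citet{readk}. The treatment of quadratic forms in Theorem~\ref{ar} follows \citet{adamczak}.

Section~\ref{context} fixes the notation and Section~\ref{method} defines the estimator. The results are stated in Section~\ref{results} and illustrated in Section~\ref{examples}. Section~\ref{conclusion} lists what remains open. The proofs occupy Sections~\ref{proof1} to~\ref{proof3}, and the published results that they use are stated in the appendix.

\section{The context}\label{context}

\subsection{The observation}

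The data $X_1,\dots,X_n$ come from a real stationary process $(X_t)_{t\in\Z}$ with $|X_t|\le B$. The letter $C$ denotes a numerical constant, which may change from line to line, and $\N=\{0,1,\dots\}$.

\begin{dfn}[Mixing coefficients and mixing time]
Following \citet{ib62}, let $\phi_r$ be the supremum of $|\P(A'\mid A)-\P(A')|$ over $A\in\sigma(X_t,t\le0)$ with $\P(A)>0$ and $A'\in\sigma(X_t,t\ge r)$. We put
$$\Phi=1+\sum_{r\ge1}\sqrt{\phi_r}.$$
We say that $(X_t)$ is a function of a Markov chain with mixing time at most $\tau\in\{1,2,\dots\}$ if $X_t=\chi(Z_t)$, where $\chi$ is measurable and $(Z_t)$ is a stationary Markov chain on a Polish space whose kernel $\mathsf M$ and marginal law $\pi$ satisfy $\sup_{z,A}|\mathsf M^\tau(z,A)-\pi(A)|\le1/4$.
\end{dfn}

The chain is not observed. By the usual submultiplicativity, its own mixing coefficient at distance $l\tau$ is at most $2^{-l}$.

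\subsection{Set of predictors}

Let $1\le q\le n/2$ and $N=n-q$. We are given measurable functions $g_1,\dots,g_p:[-B,B]^q\to[-B,B]$ and a radius $b>0$. We write
$$f_\theta=\sum_{j=1}^p\theta_jg_j,\qquad\Theta(b)=\{\theta\in\R^p:\|\theta\|_1\le b\},\qquad s(\theta)=\max(1,|\theta|_0),$$
where $|\theta|_0$ is the number of non-zero coordinates of $\theta$.

\begin{dfn}[Order of the family]
The family has order $d\in\{1,\dots,q\}$ if, for each $j$, there is a set of lags $S_j\subset\{1,\dots,q\}$ with $|S_j|\le d$ such that $g_j(X_{t-1},\dots,X_{t-q})$ is a function of $(X_{t-i})_{i\in S_j}$.
\end{dfn}

\begin{exm}[Autoregressive predictors]\label{exar}
Take $p=q$ and $g_j(X_{t-1},\dots,X_{t-q})=X_{t-j}$. The order is $1$.
\end{exm}

\begin{exm}[Non-linear predictors]\label{exnl}
Additive families, made of basis functions evaluated at a single lag, have order $1$. The products $X_{t-i}X_{t-k}/B$ and the threshold predictors $X_{t-i}\mathbf 1\{X_{t-k}>0\}$, for $1\le i,k\le q$, have order $2$. Bounded binary regression trees with $d$ splits, on arbitrary lags, have order $d$.
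\end{exm}

\begin{dfn}[Prediction and empirical risks]
We put
$$R(\theta)=\E\big[X_0-f_\theta(X_{-1},\dots,X_{-q})\big]^2,\qquad r(\theta)=\frac1N\sum_{t=q+1}^n\big[X_t-f_\theta(X_{t-1},\dots,X_{t-q})\big]^2.$$
\end{dfn}

\section{Description of the method}\label{method}

The Gibbs distribution minimizes the average empirical risk plus a complexity term. In $Q$-aggregation, half of this average is replaced by the empirical risk of the averaged predictor. We apply this principle on a finite grid.

\begin{dfn}[The penalty and the grid]
A penalty is a non-decreasing function $\pen:\{1,\dots,p\}\to[0,\infty]$ with $\pen(1)<\infty$. The associated grid is
$$\mathcal G=\big\{\theta\in\Theta(b)\cap(b/n)\Z^p:\ \pen(s(\theta))<\infty\big\}.$$
\end{dfn}

\begin{dfn}[The estimator]\label{estimator}
For a probability measure $\rho$ on $\mathcal G$, let $\theta_\rho=\int\theta\,\rho(d\theta)$. Let $\hat\rho$ minimize the convex function
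$$\mathcal Q(\rho)=\frac12\,r(\theta_\rho)+\frac12\int r(\theta)\,\rho(d\theta)+\int\pen(s(\theta))\,\rho(d\theta).$$
In case of ties we take the minimizer of smallest Euclidean norm. The estimator is $\hat\theta=\theta_{\hat\rho}\in\Theta(b)$.
\end{dfn}

The sets $S_j$ are not used by the procedure. The grid is very large, and we make no claim about computing time.

\section{Theoretical results}\label{results}

Fix $\varepsilon\in(0,1)$. For integers $m,s\ge1$, we put
$$D_m(s)=\min\big(ds,\lceil q/m\rceil\big),\qquad\psi_m(s)=\frac mn\Big[D_m(1)\,s\log(2pn)+D_m(s)\log\frac1\varepsilon\Big].$$
If the window is cut into blocks of length $m$, then $s$ predictors use at most $D_m(s)$ blocks. We call $m$ \emph{$s$-admissible} if one of the following conditions holds:
\begin{itemize}
\item[(A)] $D_m(s)\,\phi_{lm}\le l^{-2}$ for every integer $l\ge1$;
\item[(B)] $(X_t)$ is a function of a Markov chain with mixing time at most $m$.
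\end{itemize}

\begin{thm}[Oracle inequality for a family of order $d$]\label{main}
There is a numerical constant $C$ with the following property. Assume that, for every $s$ with $\pen(s)<\infty$, there is an $s$-admissible $m$ such that
$$\pen(s)\ge CB^2(1+b)^2\psi_m(s).$$
Then, with probability at least $1-\varepsilon$,
\begin{equation}\label{oracle}
R(\hat\theta)\le\inf_{\theta\in\Theta(b)}\big\{R(\theta)+3\,\pen(s(\theta))\big\}.
\end{equation}
\end{thm}

The proof is given in Section~\ref{proof1}. Admissible values of $m$ are computed in Section~\ref{examples}, and lead to the following rates.

\begin{cor}\label{cor}
Inequality \eqref{oracle} holds with probability at least $1-\varepsilon$ for $\pen(s)=CB^2(1+b)^2\psi(s)$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\Phi<\infty$, and
$$\psi(s)=\frac1n\min\Big\{\Phi\,(ds)^{3/2}\log\frac{2pn}\varepsilon,\ (q+\Phi)\Big(s\log(2pn)+\log\frac1\varepsilon\Big)\Big\}.$$
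\item[(ii)] For some $\tau\ge1$, $\phi_r\le e^{-r/\tau}$ for all $r\ge\tau$, and
$$\psi(s)=\frac{\tau\,ds\log(4ds)}n\log\frac{2pn}\varepsilon.$$
\item[(iii)] $(X_t)$ is a function of a Markov chain with mixing time at most $\tau$, or $\phi_\tau=0$, and
$$\psi(s)=\psi_\tau(s)\le\frac{\tau\,ds}n\log\frac{2pn}\varepsilon.$$
\end{enumerate}
\end{cor}

Case (i) is the setting of Theorem 1 of \citet{AW}. That theorem involves a constant $\Phi(q)\ge1+\sum_{r\ge1}\sqrt{\phi_{\lfloor r/q\rfloor}}$ and a parameter $\eta\le16/\Phi(q)$, and its remainder is proportional to $\Phi(q)/\eta$. A non-constant process has $\phi_0\ge1/2$, so that $\Phi(q)\ge q\Phi/\sqrt2$. This is the origin of the factor $q^2\Phi^2$ in \eqref{old}. Besides the gain in $q$, the leading constant $(2+\eta)/(2-\eta)$ becomes $1$, and the minimizer of $R$ over $\R^p$ no longer has to lie in $\Theta(b)$.

\begin{rmk}
The penalties of Corollary~\ref{cor} adapt to the sparsity but require a bound on the mixing coefficients. If a sparsity level $s_0$ is prescribed, no such bound is needed. Take $\pen$ constant on $\{1,\dots,s_0\}$ and infinite beyond. The estimator does not depend on the constant. Hence, for every $\varepsilon$ and every $s_0$-admissible $m$, this single estimator satisfies, with probability at least $1-\varepsilon$,
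$$R(\hat\theta)\le\min_{\theta\in\Theta(b),\,s(\theta)\le s_0}R(\theta)+CB^2(1+b)^2\psi_m(s_0).$$
\end{rmk}

For the predictors of Example~\ref{exar}, the power $3/2$ in case (i) and the term $\log n$ can both be removed. We use the circular empirical risk
$$r^\circ(\theta)=\frac1n\sum_{t=1}^n\Big(X_t-\sum_{j=1}^q\theta_jX_{t-j}\Big)^2,$$
in which the indices are reduced modulo $n$ to $\{1,\dots,n\}$.

\begin{thm}[Oracle inequality for autoregressive predictors]\label{ar}
Consider Example~\ref{exar}, assume that $\Phi<\infty$, and replace $r$ by $r^\circ$ in Definition~\ref{estimator}. There is a numerical constant $C$ such that, if
$$\pen(s)\ge CB^2(1+b)^2\,\Phi^2\,\frac{s\log(eq/s)+\log(1/\varepsilon)}n\qquad\text{for all }1\le s\le q,$$
then \eqref{oracle} holds with probability at least $1-\varepsilon$.
\end{thm}

Up to $\Phi^2$, this is the rate of sparse aggregation with independent observations \citep{RT}. The series need not be autoregressive, and its spectral density may vanish.

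In Theorem~\ref{ar} the confidence term is added to the complexity, as usual, whereas in Theorem~\ref{main} it is multiplied by $D_m(s)$. The next result shows that this feature, as well as the factor $d$, is unavoidable for general families.

\begin{thm}[Lower bound]\label{lower}
There is a numerical constant $c_0>0$ with the following property. Let $B=1$, $1\le d\le q$, $1\le\tau\le n$, $1\le s\le p/4$ and $\varepsilon\le1/8$. There is a family of $p$ predictors of order $d$ such that, for every estimator $\tilde\theta$ with values in $\R^p$, some function of a Markov chain with mixing time at most $\tau$ satisfies, with probability larger than $\varepsilon$,
$$R(\tilde\theta)-\min_{\theta\in\Theta(1),\,s(\theta)\le s}R(\theta)\ge c_0\min\Big\{\frac1s,\ \frac\tau n\Big[D_\tau(1)\,s\log\frac ps+D_\tau(s)\log\frac1\varepsilon\Big]\Big\}.$$
\end{thm}

The second term of the minimum is $\psi_\tau(s)$ with $\log(p/s)$ in place of $\log(2pn)$. Suppose that $p\ge n^\alpha$ for some $\alpha>0$, that $s\le\sqrt p$ and that $\psi_\tau(s)\le1/s$. Then, for $B=b=1$ and up to a constant depending only on $\alpha$, the minimax remainder over functions of Markov chains is $\psi_\tau(s)$, jointly in $n,p,q,d,s,\tau$ and $\varepsilon$. The lower bound concerns procedures that return a linear combination of the $g_j$, as the Gibbs estimator and $\hat\theta$ do.

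\section{Some examples of admissible processes}\label{examples}

This section contains the proof of Corollary~\ref{cor}.

\subsection{General $\phi$-mixing processes}

The coefficients are non-increasing, so $\phi_r\le\Phi^2/r^2$. Condition (A) therefore holds as soon as $m\ge\Phi\sqrt{D_m(s)}$. This is the case for $m=\lceil\Phi\sqrt{ds}\rceil$, and also for $m=\max(q,\lceil\Phi\rceil)$, for which $D_m(s)=1$. These two choices give (i). For fixed $s$, the products and threshold predictors of Example~\ref{exnl} are thus learned at the rate $\log(n)/n$ even when $q=\lfloor n/2\rfloor$.

Under the assumption of (ii), the choice $m=\lceil\tau\log(4ds)\rceil$ gives $\phi_{lm}\le(4ds)^{-l}\le1/(l^2ds)$, so (A) holds again.

\subsection{Moving averages}

If $\phi_\tau=0$, then $m=\tau$ satisfies (A) for every $s$. This applies with $\tau=k+1$ to a bounded MA($k$) process, and to any bounded function of $k+1$ consecutive iid innovations.

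\subsection{Linear and non-linear autoregressions}

For a function of a Markov chain, $m=\tau$ satisfies (B) for every $s$, which completes (iii). Consider for instance a bounded stationary solution of $X_t=F(X_{t-1},\dots,X_{t-k};\epsilon_t)$ with iid innovations. Then $Z_t=(X_t,\dots,X_{t-k+1})$ is a Markov chain. If it satisfies Doeblin's condition $\mathsf M^{k'}(z,\cdot)\ge\alpha\nu$ for all $z$, for some $k'\ge1$, $\alpha>0$ and probability measure $\nu$, we may take $\tau=k'\lceil2/\alpha\rceil$. This value does not depend on the window chosen by the forecaster. It is unchanged if the chain is observed through iid bounded noise.

\section{Conclusion}\label{conclusion}

For uniformly mixing series, the cost of a long window is governed by the number of lags used by each predictor. For functions of Markov chains we determined this cost up to the argument of a logarithm.

For general $\phi$-mixing series and non-linear families, our bounds contain an extra factor: $\sqrt{ds}$ under $\Phi<\infty$, and $\log(4ds)$ under geometric mixing. We do not know whether it is necessary. We also leave open whether one can adapt to the sparsity and to the mixing time simultaneously.

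\section{Proof of Theorem \ref{main}}\label{proof1}

Lemma~\ref{reduction} reduces the theorem to a uniform deviation inequality. Lemma~\ref{decomposition} splits a function of the window into local martingale increments, and Lemma~\ref{exponential} controls the time average of one increment. They are combined in Lemma~\ref{key}, which is the main step.

By rescaling, we assume that $B=1$ in all the proofs. We identify $g_j$ with the random variable $g_j(X_{-1},\dots,X_{-q})$, and we add $g_0=X_0$, with $S_0=\{0\}$. For a function $F$ of the trajectory, let $PF=\E F$, and let $P_NF$ be the average of the translates of $F$ to the dates $t=q+1,\dots,n$. Thus $R(\theta)=P(g_0-f_\theta)^2$ and $r(\theta)=P_N(g_0-f_\theta)^2$. Finally, let
$$\mathcal V_s=\big\{v\in(2n)^{-1}\Z^p:\ \|v\|_1\le1,\ |v|_0\le2s\big\}.$$

\begin{lem}\label{reduction}
Assume that $\pen(s)\ge2(1+b)^2s/n$ for all $s$. Inequality \eqref{oracle} holds on the event where, for all $s$ with $\pen(s)<\infty$ and all $v\in\mathcal V_s$,
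\begin{equation}\label{goal}
\max_{0\le j\le p}|(P_N-P)(g_jf_v)|\le\frac b{2(1+b)}P_Nf_v^2+\frac{\pen(s)}{4b(1+b)}.
\end{equation}
\end{lem}

\begin{proof}
Let $\theta\in\mathcal G$. The map $t\mapsto\mathcal Q((1-t)\hat\rho+t\delta_\theta)$ is a polynomial of degree at most two. Its derivative at $0$ is non-negative and its coefficient of $t^2$ is $\frac12P_N(f_\theta-f_{\hat\theta})^2$. Evaluating it at $t=1$ and using the bias--variance identity under $\hat\rho$, we get
\begin{align}
r(\theta)+\pen(s(\theta))&\ge\mathcal Q(\hat\rho)+\tfrac12P_N(f_\theta-f_{\hat\theta})^2\notag\\
&=r(\hat\theta)+\int\Big[\tfrac12P_N(f_{\theta'}-f_\theta)^2+\pen(s(\theta'))\Big]\hat\rho(d\theta').\label{qagg}
\end{align}
On the other hand,
$$(R-r)(\hat\theta)-(R-r)(\theta)=\int(P-P_N)\big[(f_{\hat\theta}+f_\theta-2g_0)(f_{\theta'}-f_\theta)\big]\hat\rho(d\theta').$$
The first factor is a combination of $g_0,\dots,g_p$ whose coefficients have $\ell_1$ norm at most $2(1+b)$. The second is $2bf_v$, where $v=(\theta'-\theta)/(2b)$ belongs to $\mathcal V_s$ for $s=\max(s(\theta),s(\theta'))$. By \eqref{goal}, the integrand is at most $\frac12P_N(f_{\theta'}-f_\theta)^2+\pen(s(\theta'))+\pen(s(\theta))$. Together with \eqref{qagg}, this gives $R(\hat\theta)\le R(\theta)+2\,\pen(s(\theta))$.

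Now let $\theta\in\Theta(b)$ have a finite penalty, and round its coordinates towards zero to multiples of $b/n$. The result lies in $\mathcal G$, its penalty is not larger, and its risk exceeds $R(\theta)$ by at most $2(1+b)b\,s(\theta)/n\le\pen(s(\theta))$.
\end{proof}

\subsection{A local martingale decomposition}

Fix $s$ and an $s$-admissible $m$. In case (A) let $Z=X$, and in case (B) let $Z$ be the Markov chain. The operators below act on bounded functions of $(Z_{-i})_{i\in\N}$, and identities hold almost surely. For a lag $i\in\N$, let
$$E_i=\E[\,\cdot\mid Z_{-i},Z_{-i-1},\dots].$$
In particular, $E_0$ is the identity. Let $\ell_k=2^km$, and let $\varphi_k$ be the mixing coefficient of $Z$ at distance $\ell_k$. Then
\begin{equation}\label{decay}
\varphi_k\le4^{-k}/D_m(s)\ \text{ in case (A)},\qquad\varphi_k\le2^{-2^k}\ \text{ in case (B)},
\end{equation}
and $\varphi_k\le4^{-k}$ in both cases.

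A \emph{block of level $k$} is an interval of lags $J=[a,c)$ with $a\in\ell_k\N$ and $c=a+\ell_k$. Its \emph{neighbourhood} is $\bar J=[a-\ell_k,c)\cap\N$. Every lag belongs to exactly two neighbourhoods of each level. If $k\ge1$, then $J$ is the union of two blocks $J_1,J_2$ of level $k-1$, and $\bar J_1\cup\bar J_2\subset\bar J$. The letter $I$ is reserved for blocks of level $0$. We define
$$\Delta_J=E_a-E_c,\qquad Q_J=\E[\,\cdot\mid Z_{-i},\ i\in\N\setminus\bar J],\qquad K_J=\Delta_JQ_J,$$
and
$$A_J=\Delta_J-K_J\quad\text{at level }0,\qquad A_J=K_{J_1}+K_{J_2}-K_J\quad\text{at level }k\ge1.$$

\begin{lem}\label{decomposition}
Let $F$ be bounded and let $J=[a,c)$ have level $k$.
\begin{enumerate}
\item[(a)] $\|K_JF\|_\infty\le4\varphi_k\|F\|_\infty$ and $E_c(K_JF)^2\le8\varphi_kE_cF^2$.
\item[(b)] $A_J=\Delta_JA_J=A_J(1-Q_J)$ and $\|A_JF\|_\infty\le48\cdot4^{-k}\|F\|_\infty$. If $k\ge1$, then $E_c(A_JF)^2\le72\varphi_{k-1}E_cF^2$.
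\item[(c)] For every $I$, we have $\Delta_I=\sum_{J\supset I}\Delta_IA_J$, and the sum has finitely many non-zero terms.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If $a\le\ell_k$, then $Q_J=E_c$ and $K_J=0$. Otherwise, write $Q_JF=f(Y,W)$ with $Y=(Z_{-i})_{i\ge c}$, $W=(Z_{-i})_{0\le i<a-\ell_k}$ and $|f|\le\|F\|_\infty$. Let $\nu_a$ and $\nu_c$ be the conditional laws of $W$ given $(Z_{-i})_{i\ge a}$ and given $Y$. Each is almost surely within $\varphi_k$ of the law of $W$ in total variation, so the measure $|\nu_a-\nu_c|$ has mass at most $4\varphi_k$. The first bound follows from $K_JF=\int f(Y,\cdot)\,d(\nu_a-\nu_c)$. By the Cauchy--Schwarz inequality,
$$(K_JF)^2\le4\varphi_k\int f(Y,\cdot)^2\,d(\nu_a+\nu_c)=4\varphi_k(E_a+E_c)(Q_JF)^2.$$
We apply $E_c$ and use $E_c(Q_JF)^2\le E_cQ_J(F^2)=E_cF^2$.

(b) The identity $A_J=\Delta_JA_J$ is immediate. At level $0$, $A_J=\Delta_J(1-Q_J)$ has norm at most $4$ on $L^\infty$ and $A_JQ_J=0$. At level $k\ge1$, we have $Q_{J_1}Q_J=Q_{J_2}Q_J=Q_J$, so that $A_JQ_J=(\Delta_{J_1}+\Delta_{J_2}-\Delta_J)Q_J=0$. The two bounds follow by applying (a) to the three terms of $A_J$, with the tower property for the second bound.

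(c) Let $J^k$ be the block of level $k$ that contains $I$. Then $\Delta_IA_I=\Delta_I(1-Q_I)$, and $\Delta_IA_{J^k}=\Delta_I(Q_{J^{k-1}}-Q_{J^k})$ for $k\ge1$. The sum telescopes. For large $k$ we have $J^k=[0,\ell_k)$, hence $Q_{J^k}=E_{\ell_k}$ and $\Delta_IQ_{J^k}=0$.
\end{proof}

By (b), $A_J$ vanishes on every function that uses no lag of $\bar J$. The usual increment $\Delta_J$ does not have this property for dependent observations.

The next lemma is a Bernstein inequality for time averages of a martingale transform. As in the inequalities of \citet{burkholder}, it only requires a bound on the martingale before the transform.

\begin{lem}\label{exponential}
Let $i_0<\dots<i_M$ be lags and $\ell=i_M-i_0$. Let $G$ be bounded, with $E_{i_0}G=G$ and $E_{i_M}G=0$. Let
$$\xi=\sum_{u=1}^Mw_u(E_{i_{u-1}}-E_{i_u})G,\qquad\text{where }E_{i_u}w_u=w_u\text{ and }|w_u|\le1.$$
If $\lambda>0$ and $\lambda\|G\|_\infty\le1/16$, then for every $x>0$, with probability at least $1-2e^{-x}$,
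$$|P_N\xi|\le16\lambda\,P_NE_{i_M}G^2+\frac{\ell x}{\lambda N}.$$
\end{lem}

\begin{proof}
Put $\mu=2\lambda$, $G_u=E_{i_u}G$ and $\delta_u=G_{u-1}-G_u$. Since $G^2=\sum_u(2G_u\delta_u+\delta_u^2)$,
$$\mu\xi-4\mu^2G^2=\sum_u(\alpha_u\delta_u-4\mu^2\delta_u^2),\qquad\alpha_u=\mu w_u-8\mu^2G_u.$$
We have $|\alpha_u|\le2\mu$ and $|\alpha_u\delta_u|\le1/2$. As $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the exponential of the $u$-th term is at most $1+\alpha_u\delta_u$, and $E_{i_u}(1+\alpha_u\delta_u)=1$. Successive conditioning gives $E_{i_M}\exp(\mu\xi-4\mu^2G^2)\le1$. By the Cauchy--Schwarz inequality, and since $e^y\le1+2y$ on $[0,1]$,
$$E_{i_M}e^{\lambda\xi}\le\big(E_{i_M}e^{4\mu^2G^2}\big)^{1/2}\le\exp(16\lambda^2E_{i_M}G^2).$$
Let $Y_t$ be the translate of $\lambda\xi-16\lambda^2E_{i_M}G^2$ to the date $t$. It is a function of $(Z_u)_{u\le t-i_0}$, and the expectation of $e^{Y_t}$ given $(Z_u)_{u\le t-\ell-i_0}$ is at most $1$. Hence $\E\exp(\sum Y_t)\le1$ when the sum runs over the dates in $\{q+1,\dots,n\}$ of one residue class modulo $\ell$. By convexity, $\E\exp(\ell^{-1}\sum_{t=q+1}^nY_t)\le1$. We apply Markov's inequality, and repeat the argument with $-\xi$.
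\end{proof}

\subsection{The uniform deviation inequality}

\begin{lem}\label{key}
Let $m$ be $s$-admissible and $\eta\in(0,1]$. With probability at least $1-\varepsilon/p$, for all $v\in\mathcal V_s$,
$$\max_{0\le j\le p}|(P_N-P)(g_jf_v)|\le\eta P_Nf_v^2+\frac C\eta\psi_m(s).$$
\end{lem}

\begin{proof}
We write $\psi=\psi_m(s)$. We bound a finite family of martingale transforms of $g_jf_v$ simultaneously. The family is chosen so that it also controls the conditional variances that appear in Lemma~\ref{exponential}.

\medskip\noindent\emph{Step 1: the transforms.}
Let $\mathcal W$ consist of the following sequences $w=(w_I)_I$:
\begin{itemize}
\item $w_I=1$ for all $I$;
\item $w_I=\mathbf 1\{I\subset[0,im)\}$, for some $i\in\{1,\dots,2n\}$;
\item $w_I=E_c(g_jg_l)$ for $I=[a,c)$, for some $j,l\in\{0,\dots,p\}$.
\end{itemize}
Put $T_wF=\sum_Iw_I\Delta_IF$. Let $\mathcal J_k$ be the set of blocks of level $k$ whose neighbourhood meets $[0,q]$. It has at most $q/\ell_k+2\le3\lceil q/m\rceil$ elements. If $F$ is a bounded function of $X_0,\dots,X_{-q}$, Lemma~\ref{decomposition} gives
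\begin{equation}\label{expansion}
T_wF=\sum_{k\ge0}\sum_{J\in\mathcal J_k}T_wA_JF,\qquad T_wA_JF=\sum_{I\subset J}w_I\Delta_IA_JF.
\end{equation}
All the series converge absolutely in $L^\infty$, because $\sum_k|\mathcal J_k|2^k4^{-k}<\infty$. Moreover $E_cF\to PF$ uniformly as $c\to\infty$. The first type of sequence thus gives $T_wF=F-PF$, and the second gives $T_wF=F-E_{im}F$.

For a block $J=[a,c)$ of level $k$, we also put $a^*=a$ in case (A), $a^*=\max(a-2\ell_k,0)$ in case (B), and
$$\Pi_J=E_{a^*}-E_c,\qquad L_J=\Pi_J(1-Q_J).$$

\medskip\noindent\emph{Step 2: the union bound.}
Fix $\lambda\in(0,1/768]$. No constant below depends on $\lambda$. For $k\ge0$ and $u\in\mathcal V_p\setminus\{0\}$, put
$$x(k,u)=C_0(k+1)|u|_0\log(2pn)+\log(1/\varepsilon).$$
For $J=[a,c)\in\mathcal J_k$, $j,l\in\{0,\dots,p\}$, $w\in\mathcal W$ and $F=g_jf_u$, consider the inequalities
\begin{align}
|P_NT_wA_JF|&\le16\lambda3^kP_NE_c(A_JF)^2+\frac{\ell_kx(k,u)}{\lambda3^kN},\label{E1}\\
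\big|P_N(1-E_c)\big[L_JF\cdot\Pi_J(1+Q_J)(g_jg_l)\big]\big|&\le\frac14P_NE_c(L_JF)^2+3\cdot2^{10}\,\frac{\ell_kx(k,u)}N.\label{E2}
\end{align}
Each of them fails with probability at most $2e^{-x(k,u)}$. For \eqref{E1}, apply Lemma~\ref{exponential} to $G=A_JF$ with the parameter $\lambda3^k$, which Lemma~\ref{decomposition}(b) allows. For \eqref{E2}, apply it with the two lags $a^*<c$, the multiplier $1$ and the parameter $2^{-10}$ to the variable $G$ on which $P_N$ acts. Both factors in the square brackets are bounded by $4$, so $\|G\|_\infty\le32$ and $E_cG^2\le16E_c(L_JF)^2$; also $c-a^*\le3\ell_k$.

At most $(4pn)^\sigma$ vectors $u$ have $|u|_0=\sigma$, and for each $k$ the number of choices of $(J,j,l,w)$ is at most $(2pn)^C$. We sum over $\sigma\ge1$ and $k\ge0$. If the numerical constant $C_0$ is large enough, all these inequalities hold together with probability at least $1-\varepsilon/p$. The rest of the proof takes place on this event.

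\medskip\noindent\emph{Step 3: locality.}
Fix $v\in\mathcal V_s$ and put
$$\Gamma=\max_{0\le j\le p}\ \max_{w\in\mathcal W}|P_NT_w(g_jf_v)|<\infty,\qquad U=P_Nf_v^2+\Gamma+\psi.$$
Fix $j$ and let $F=g_jf_v$. For a block $J$, let $v^J$ be obtained from $v$ by setting to zero the coordinates $l$ such that $S_j\cup S_l$ does not meet $\bar J$. For these $l$ we have $(1-Q_J)(g_jg_l)=0$. Hence
$$A_JF=A_J(g_jf_{v^J}),\qquad L_JF=L_J(g_jf_{v^J}).$$
Let $\mathcal A_k\subset\mathcal J_k$ be the set of blocks of level $k$ with $v^J\ne0$. The other blocks contribute nothing to \eqref{expansion}. For $J\in\mathcal A_k$, inequalities \eqref{E1} and \eqref{E2} hold for our $F$ with $x(k,v^J)$ in place of $x(k,u)$.

Each lag lies in two neighbourhoods of level $k$. The set $S_j$ and the sets $S_l$ with $v_l\ne0$ contain at most $3ds$ lags in total, and a given coordinate $l$ is kept in at most $4d$ of the vectors $v^J$. Together with the bound on $|\mathcal J_k|$, this gives
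\begin{equation}\label{count}
|\mathcal A_k|\le6D_m(s),\qquad\sum_{J\in\mathcal A_k}|v^J|_0\le8sD_m(1).
\end{equation}
Put $\beta_J=\ell_kx(k,v^J)/N$. Since $N\ge n/2$, we obtain
\begin{equation}\label{beta}
\sum_{J\in\mathcal A_k}\beta_J\le C(k+1)2^k\psi.
\end{equation}

\medskip\noindent\emph{Step 4: the conditional variances.}
We claim that
\begin{equation}\label{claim}
V_k:=\sum_{J=[a,c)\in\mathcal A_k}P_NE_c(A_JF)^2\le C4^{-k}U\qquad\text{for all }k\ge0.
\end{equation}
Two inequalities are common to cases (A) and (B). First,
$$F^2-(PF)^2=\sum_{I=[a,c)}\big[(\Delta_IF)^2+2(E_cF)\Delta_IF\big].$$
As $E_cF=\sum_lv_lE_c(g_jg_l)$, the sum $\sum_I(E_cF)\Delta_IF$ is a combination of transforms of the third type, with coefficients $v_l$. Since $\|v\|_1\le1$ and $F^2\le f_v^2$, we get
\begin{equation}\label{square}
\sum_IP_N(\Delta_IF)^2\le P_Nf_v^2+2\Gamma\le2U.
\end{equation}
Second, for $J=[a,c)\in\mathcal A_k$, put $\xi_J=L_JF$, $\zeta_J=\Pi_JQ_JF$ and $y_J=P_NE_c\xi_J^2$. Then
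$$\xi_J+2\zeta_J=\sum_lv_l\,\Pi_J(1+Q_J)(g_jg_l),\qquad\xi_J(\xi_J+2\zeta_J)\le(\xi_J+\zeta_J)^2=(\Pi_JF)^2.$$
Summing \eqref{E2} over $l$ with the weights $|v_l|$ therefore gives
\begin{equation}\label{transfer}
\tfrac34\,y_J+2P_NE_c(\xi_J\zeta_J)\le P_N(\Pi_JF)^2+C\beta_J.
\end{equation}

\emph{Case (A).} For every positive multiple $c$ of $m$,
\begin{equation}\label{conditional}
P_NE_cF^2\le P_NE_cf_v^2\le U.
\end{equation}
Indeed, $f_v^2=\sum_lv_l\,g_lf_v$. If $c\le2nm$, the transforms of the second type give $|P_N(1-E_c)f_v^2|\le\Gamma$. If $c>2nm$, then $c-q\ge nm$, and $0\le f_v^2\le1$ implies $E_cf_v^2\le Pf_v^2+\phi_{nm}$. Here $\phi_{nm}\le n^{-2}\le\psi$, and the transform of the first type gives $Pf_v^2\le P_Nf_v^2+\Gamma$. This proves \eqref{conditional}.

For $k\ge1$, Lemma~\ref{decomposition}(b), \eqref{count}, \eqref{conditional} and \eqref{decay} give
$$V_k\le6D_m(s)\cdot72\varphi_{k-1}U\le C4^{-k}U.$$
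For $k=0$, we have $\Pi_J=\Delta_J$, $\xi_J=A_JF$ and $\zeta_J=K_JF$. We insert $2\xi_J\zeta_J\ge-\xi_J^2/2-2\zeta_J^2$ in \eqref{transfer}, and use Lemma~\ref{decomposition}(a) and \eqref{conditional}:
$$\tfrac14\,y_J\le P_N(\Delta_JF)^2+16\varphi_0U+C\beta_J.$$
Summing over $\mathcal A_0$ with \eqref{square}, \eqref{count}, \eqref{decay} and \eqref{beta} gives $V_0\le CU$.

\emph{Case (B).} Let $J'$ be $J$ or, if $k\ge1$, one of its two halves. We first check that $Q_{J'}$ commutes with $\Pi_J$. It commutes with $E_c$, since $Q_{J'}E_c=E_cQ_{J'}=E_c$. If $a^*=0$, then $E_{a^*}$ is the identity. If $a^*>0$, none of the lags $0,\dots,a^*$ belongs to $\bar J$. By the Markov property at the date $-a^*$, a function $Y$ of $(Z_{-i})_{i\ge a^*}$ satisfies
$$Q_{J'}Y=\E[Y\mid Z_{-i},\ i\ge a^*,\ i\notin\bar J'].$$
So $Q_{J'}$ preserves the range of $E_{a^*}$. Both are orthogonal projections in $L^2$, hence they commute.

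This has two consequences. First, $\xi_J=(1-Q_J)\Pi_JF$ and $\zeta_J=Q_J\Pi_JF$, so that $E_c(\xi_J\zeta_J)=E_cQ_J(\xi_J\zeta_J)=0$. Second, $K_{J'}\Pi_J=\Delta_{J'}\Pi_JQ_{J'}=K_{J'}$. Thus $A_J\Pi_J=A_J$ and, by Lemma~\ref{decomposition}(b), $A_JF=A_J\xi_J$.

The operator $\Pi_J$ is a sum of at most $3\cdot2^k$ operators $\Delta_I$, and each $I$ occurs for at most three blocks $J$ of level $k$. By \eqref{transfer}, the Cauchy--Schwarz inequality, \eqref{square} and \eqref{beta},
$$\frac34\sum_{J\in\mathcal A_k}y_J\le9\cdot2^k\sum_IP_N(\Delta_IF)^2+C(k+1)2^k\psi\le C(k+1)2^kU.$$
For $k=0$, we have $A_JF=\Delta_J\xi_J$, so that $V_0\le\sum_{J\in\mathcal A_0}y_J\le CU$. For $k\ge1$, Lemma~\ref{decomposition}(b) applied to $\xi_J$ gives $V_k\le C\varphi_{k-1}(k+1)2^kU$, which is at most $C4^{-k}U$ by \eqref{decay}. This proves \eqref{claim}.

\medskip\noindent\emph{Step 5: conclusion.}
We sum \eqref{E1} over the blocks, using \eqref{expansion}, \eqref{beta} and \eqref{claim}, and take the maximum over $j$ and $w$:
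$$\Gamma\le C\sum_{k\ge0}\Big[\lambda\Big(\frac34\Big)^kU+(k+1)\Big(\frac23\Big)^k\frac\psi\lambda\Big]\le C_1\Big(\lambda U+\frac\psi\lambda\Big).$$
We may assume that the numerical constant $C_1$ is at least $384$, and choose $\lambda=\eta/(2C_1)$ in Step 2. Then $\Gamma\le\frac\eta2(P_Nf_v^2+\Gamma+\psi)+2C_1^2\psi/\eta$, and therefore $\Gamma\le\eta P_Nf_v^2+(1+4C_1^2)\psi/\eta$. The transform of the first type shows that $|(P_N-P)(g_jf_v)|\le\Gamma$ for all $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma~\ref{key} with $\eta=b/(2+2b)$ to each $s$ such that $\pen(s)<\infty$, with the corresponding $m$. There are at most $p$ such values, so the conclusions hold together with probability at least $1-\varepsilon$. Since $4b(1+b)/\eta=8(1+b)^2$, they imply \eqref{goal} when the constant in the theorem is large enough. As $\psi_m(s)\ge s/n$, Lemma~\ref{reduction} applies.
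\end{proof}

\section{Proof of Theorem \ref{ar}}\label{proof2}

Let $P^\circ$ be the average over the $n$ circular windows, and let $\bar P=\E P^\circ$. Lemma~\ref{reduction} is purely algebraic and remains true with $P^\circ$ in place of $P_N$. We have to prove \eqref{goal} for $P^\circ$.

Let $X=(X_1,\dots,X_n)$, let $S$ be the cyclic shift on $\R^n$, and put $H_v=\sum_{j=1}^qv_jS^j$. Then $P^\circ(g_jf_v)=\langle S^jX,H_vX\rangle/n$ and $P^\circ f_v^2=\|H_vX\|_2^2/n$. The function $\sigma(v)=(\bar Pf_v^2)^{1/2}$ is a seminorm.

\begin{lem}\label{quadratic}
Let $\|v\|_1\le1$, $0\le j\le q$, $y\ge3$ and $\delta=\Phi\sqrt{y/n}$. With probability at least $1-8e^{-y}$,
$$|(P^\circ-\bar P)(g_jf_v)|\le C\big(\delta\sigma(v)+\delta^2\big).$$
\end{lem}

\begin{proof}
The matrix $A=(S^{-j}H_v+H_v^\top S^j)/2$ is symmetric, and $nP^\circ(g_jf_v)=\langle AX,X\rangle$. Both $A$ and $H_v$ are diagonal in the Fourier basis, and at each frequency the eigenvalue of $A$ is at most that of $H_v$ in modulus. Hence $A=A_+-A_-$, where $A_\pm$ are positive semi-definite and $\|A_\pm x\|_2\le\|H_vx\|_2\le\|x\|_2$ for all $x$.

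We treat $F(x)=\langle A_+x,x\rangle$ by the convex extension argument of \citet{adamczak}; the case of $A_-$ is identical. By Lemma~\ref{samson}, $\|H_vX\|_2\le\rho:=\sqrt n\,\sigma(v)+C\Phi\sqrt y$ with probability at least $1-2e^{-y}$. The function
$$\tilde F(x)=\sup_{z:\|H_vz\|_2\le\rho}\big[2\langle A_+z,x\rangle-\langle A_+z,z\rangle\big]$$
is convex and $2\rho$-Lipschitz, and it equals $F(x)$ when $\|H_vx\|_2\le\rho$. By Lemma~\ref{samson} again, $F(X)$ lies in a deterministic interval of length $C\rho\Phi\sqrt y$ with probability at least $1-4e^{-y}$. This probability exceeds $1/2$, so the interval contains every median of $F(X)$. As this holds for all $y\ge3$, integration shows that the mean and a median differ by at most $C(\sqrt n\,\sigma(v)\Phi+\Phi^2)$. Thus $|F(X)-\E F(X)|\le Cn(\delta\sigma(v)+\delta^2)$ with probability at least $1-4e^{-y}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ar}]
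Fix $s$, and put $y=C_0[s\log(eq/s)+\log(1/\varepsilon)]$ and $\delta=\Phi\sqrt{y/n}$. Consider the norm $\|v\|_*=\max(\|v\|_1,\sigma(v)/\delta)$. There are at most $(eq/s)^{2s}$ coordinate subspaces of dimension $\min(2s,q)$. In each of them, the unit ball of $\|\cdot\|_*$ contains a $1/2$-net with at most $5^{2s}$ points. We apply Lemma~\ref{quadratic} to all these points and all $j$. Since $s\log(eq/s)\ge\log(eq)$, the total failure probability is at most $\varepsilon/q$ when $C_0$ is large enough.

The norm of a linear form is at most twice its largest absolute value on a $1/2$-net. Hence, whenever $|v|_0\le2s$ and $\|v\|_1\le1$,
\begin{equation}\label{net}
\max_j|(P^\circ-\bar P)(g_jf_v)|\le C\delta^2\|v\|_*\le C\big(\delta^2+\delta\sigma(v)\big).
\end{equation}
As $f_v^2=\sum_jv_jg_jf_v$, this gives $\sigma(v)^2\le P^\circ f_v^2+C(\delta^2+\delta\sigma(v))$, and so $\sigma(v)^2\le2P^\circ f_v^2+C\delta^2$.

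It remains to compare $\bar P$ with $P$. Let $k=|j-l|\le n/2$. Since $|\mathrm{Cov}(X_0,X_i)|\le2\phi_i$,
$$|(\bar P-P)(g_jg_l)|=\frac kn\big|\mathrm{Cov}(X_0,X_{n-k})-\mathrm{Cov}(X_0,X_k)\big|\le\frac{4k\phi_k}n\le\frac{4\Phi}n\le C\delta^2.$$
With \eqref{net}, we obtain $\max_j|(P^\circ-P)(g_jf_v)|\le\eta P^\circ f_v^2+C\delta^2/\eta$ for every $\eta\in(0,1]$. We take $\eta=b/(2+2b)$ and a union bound over $s\le q$, and conclude by Lemma~\ref{reduction}.
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{proof3}

The construction rests on the fact that a majority vote over $D$ independent signs multiplies a small bias by about $\sqrt D$.

\medskip\noindent\emph{The processes.}
For $\gamma\in[0,1]^p$, let $\nu_\gamma$ be the law of $p$ independent signs with means $\gamma_1,\dots,\gamma_p$. The state of the chain consists of an age in $\{0,\dots,\tau-1\}$ and a vector $W_t\in\{-1,1\}^p$. At each step we toss a coin with success probability $\alpha=\min(1,2/\tau)$. If it succeeds, or if the age is $\tau-1$, the age is reset to $0$ and $W_t$ is drawn afresh from $\nu_\gamma$. Otherwise the age increases by one and the vector is kept. Two copies driven by the same coins and draws coincide after the first success. As $(1-\alpha)^\tau\le e^{-2}<1/4$, the mixing time is at most $\tau$. We take the stationary version and put $X_t=\chi(W_t)$, where $\chi$ is an injection into $[1-\kappa,1]$ and $\kappa\in(0,1)$ is chosen below.

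The values of $W$ at dates at least $\tau$ apart come from distinct draws, so they are iid with law $\nu_\gamma$. The law of the ages does not depend on $\gamma$, and the expected number of draws involved in the sample is at most $1+\alpha n+\lceil n/\tau\rceil\le5n/\tau$. Let $\P_\gamma$ be the law of the sample and $\mathcal K$ the Kullback divergence. Revealing the ages can only increase the divergence, so
\begin{equation}\label{kl}
\mathcal K(\P_\gamma,\P_0)\le\frac{5n}\tau\mathcal K(\nu_\gamma,\nu_0)\le\frac{5n}\tau\|\gamma\|_2^2.
\end{equation}

\medskip\noindent\emph{The predictors.}
Let $D=D_\tau(1)$, and let $D'=2h+1\ge D/2$ be the largest odd integer not exceeding $D$. The mean of the majority of $D'$ independent signs of mean $t$ vanishes at $t=0$ and has derivative
$$D'\binom{2h}h4^{-h}(1-t^2)^h\ge\frac{D'}{2\sqrt{2D'}}\ge\frac{\sqrt D}4\qquad\text{for }0\le t\le D^{-1/2}.$$
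So, for every $\mu\in(0,1/4]$, there is $t(\mu)\le4\mu/\sqrt D$ for which the majority has mean $\mu$. We only use the lags $1+i\tau$ with $0\le i<\lceil q/\tau\rceil$, which are all at most $q$.

In the two families below, the non-zero $g_j$ are independent signs. Those with $j$ in a set $T$ have mean $\mu$, where $|T|\le s$ and $|T|\mu\le1/4$, and the others are centred. Euclidean norms are taken over the indices of the non-zero $g_j$. The function
$$R_0(\theta)=P(1-f_\theta)^2=\Big(1-\mu\sum_{j\in T}\theta_j\Big)^2+\sum_j\mathrm{Var}(g_j)\theta_j^2$$
is minimized by the vector $\theta^T\in\Theta(1)$ that vanishes outside $T$ and equals $\mu/(1+(|T|-1)\mu^2)\in[\mu/2,\mu]$ on $T$. Moreover,
\begin{equation}\label{curvature}
R_0(\theta)-R_0(\theta^T)\ge\tfrac12\|\theta-\theta^T\|_2^2.
\end{equation}
We have $|\sqrt R-\sqrt{R_0}|\le\kappa$ and $R_0(\theta^T)\le1$. Hence, for $\delta\le1$, the inequality $R_0(\theta)-R_0(\theta^T)\ge\delta$ implies $R(\theta)-R(\theta^T)\ge\delta-6\kappa$. The values of $\delta$ found below do not depend on $\kappa$. Choosing $\kappa=\delta/12$, it is enough to bound the excess of $R_0$ from below.

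\medskip\noindent\emph{The complexity term.}
Let $g_j$ be the majority of the $j$-th coordinate of $W$ over the first $D'$ available lags. Let $T$ range over the empty set and the family of Lemma~\ref{testing}(a), and take $\gamma=t(\mu)\mathbf 1_T$ with
$$\mu^2=\min\Big\{\frac1{16s^2},\ \frac{\tau D\log(p/s)}{800\,n}\Big\}.$$
By \eqref{kl}, the divergences to $\P_0$ are at most $0.1\,s\log(p/s)$. The vectors $\theta^T$ are at squared distance at least $s\mu^2/8$ from each other. Apply Lemma~\ref{testing}(b) to the test that selects the $\theta^T$ closest to $\tilde\theta$. For some $T$, this test fails with probability at least $1/(2e+1)>1/8$. When it fails, \eqref{curvature} shows that the excess of $R_0$ is at least $s\mu^2/64$. Up to a numerical factor, this is $\min\{1/s,\ \tau D_\tau(1)s\log(p/s)/n\}$.

\medskip\noindent\emph{The confidence term.}
Let $k=\lfloor D_\tau(s)/D\rfloor$. Then $1\le k\le s$ and $D_\tau(s)/2\le kD\le\lceil q/\tau\rceil$. Let $g_1,\dots,g_k$ be the majorities of the \emph{first} coordinate of $W$ over $k$ disjoint groups of $D'$ available lags, and let the other predictors be zero. We compare $\gamma=0$ with $\gamma=(t(\mu),0,\dots,0)$, which correspond to $T=\emptyset$ and $T=\{1,\dots,k\}$, for
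$$\mu^2=\min\Big\{\frac1{16k^2},\ \frac{\tau D\log(1/\varepsilon)}{320\,n}\Big\}.$$
By \eqref{kl}, the divergence is at most $\frac14\log(1/\varepsilon)$. By Lemma~\ref{testing}(c), under one of the two laws the closest-point test fails with probability at least $\varepsilon^{1/4}/4>\varepsilon$. The two minimizers are at squared distance at least $k\mu^2/4$, so the excess of $R_0$ is then at least $k\mu^2/32$. Up to a numerical factor, this is at least $\min\{1/s,\ \tau D_\tau(s)\log(1/\varepsilon)/n\}$.

Keeping the family that gives the larger of the two bounds proves the theorem.\qed

\appendix

\section{Samson's convex concentration inequality and tools for lower bounds}

\begin{lem}[\citealp{samson}]\label{samson}
Assume that $|X_t|\le1$ and $\Phi<\infty$, and let $X=(X_1,\dots,X_n)$. There is a numerical constant $C$ such that, for every convex function $f:\R^n\to\R$ that is $1$-Lipschitz for the Euclidean norm and every $y>0$,
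$$\P\big(|f(X)-\E f(X)|>C\Phi\sqrt y\big)\le2e^{-y}.$$
\end{lem}

Samson states this inequality on $[0,1]^n$, in terms of the operator norm of a triangular matrix with unit diagonal. The entries on its $r$-th superdiagonal are at most $\sqrt{2\phi_r}$, so that its norm is at most $\sqrt2\,\Phi$.

\begin{lem}\label{testing}
The following statements hold.
\begin{enumerate}
\item[(a)] \citep[Lemma 4.10]{massart} If $1\le s\le p/4$, there is a family of $M$ subsets of $\{1,\dots,p\}$ of size $s$, with pairwise symmetric differences of size larger than $s/2$, such that $\log M\ge0.233\,s\log(p/s)$.
\item[(b)] (Birg\'e's lemma; \citealp[Corollary 2.18]{massart}) For probability measures $\P_0,\dots,\P_M$ and disjoint events $\Omega_0,\dots,\Omega_M$,
$$\min_i\P_i(\Omega_i)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\max_i\mathcal K(\P_i,\P_0)}{\log(1+M)}\Big\}.$$
\item[(c)] \citep[Theorem 2.2]{tsybakov} Every test between $\P_0$ and $\P_1$ has, under one of the two measures, an error probability of at least $\frac14\exp(-\mathcal K(\P_1,\P_0))$.
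\end{enumerate}
\end{lem}

\end{document}
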